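\documentclass[journal, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\e{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\p{\partial}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}

\begin{document}

\title{Signed Representations of Fisher-Type Inequalities on the Line: Completeness and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be the density of $X+\sqrt{t}Z$, where $X$ is a real random variable and $Z$ is an independent standard Gaussian. A Fisher-type inequality of order $n$ asserts that $\int fP\geq0$ for all $X$ and $t>0$, where $P$ is a polynomial in the derivatives of $\log f$ with $2n$ differentiations in every term. Cheng and Geng found the signs of the third and fourth derivatives of $h(X+\sqrt tZ)$ through signed representations, that is, by integrating by parts until $P$ becomes a sum of squares of polynomials. We determine the reach of this method. First, it proves all true inequalities of order $n$ if and only if $n\leq3$, and at order three we list them in closed form. Second, if one explicit radical is allowed, then at every order $n\geq2$ it proves each true inequality once an arbitrarily small margin is added. Third, at one fixed large order, no algorithm decides whether an inequality with integer coefficients is true. At that order the true inequalities are not described by any semidefinite program, and no sound system of mechanically checkable proofs yields all of them.
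\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $Y$ be a real random variable with a smooth positive density $f$. Its differential entropy and its Fisher information are
\begin{equation}\notag
h(Y)=-\int f\log f\,\d y,\qquad J(Y)=\int f\,\big((\log f)'\big)^2\d y.
\end{equation}
When $Y=X+\sqrt tZ$, with $Z$ standard Gaussian and independent of $X$, each derivative of $h(Y)$ in $t$ is the expectation of a polynomial in the derivatives of $\log f$. Many questions about Gaussian noise therefore ask whether such an expectation has a fixed sign. Among them are Costa's entropy power inequality (EPI) \cite{Costa,Villani} and the problems raised by McKean \cite{McKean}.

Cheng and Geng \cite{CG} settled the signs of the third and fourth derivatives by writing the integrands, after integration by parts, as sums of squares. They called these formulae signed representations. They proposed the same routine for higher orders, while suspecting that elementary calculus was close to its limit. Zhang, Anantharam and Geng \cite{ZAG} turned the search for the squares into linear matrix inequalities, and Guo, Yuan and Gao \cite{GYG} carried it to several dimensions. Related computations give the log-convexity of Fisher information on the line \cite{LNW} and results for R\'enyi entropies \cite{WYG}. Certificates with a denominator were recently used in the plane \cite{AH}. The two conjectures of \cite{CG} have meanwhile met counterexamples: the fifth derivative can have the wrong sign on the line \cite{GS}, and log-convexity fails in the plane \cite{ZFGW}.

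The same algebra arose earlier in the study of nonlinear evolution equations. There J\"ungel and Matthes \cite{JM} made integration by parts into an algorithm for finding Lyapunov functionals. In some cases its output is known to be optimal, by trial functions of power type \cite{Laugesen,JM}. General relaxations of integral inequalities to sums of squares are studied in \cite{Fantuzzi}, as sufficient conditions.

These works leave a basic question open. If the search for squares fails, is the inequality false? If not, can the search be enlarged so that it always succeeds? We answer both questions on the real line, for integrands that are homogeneous under dilations. The order of an inequality is normalized so that the $n$-th derivative of entropy has order $n$.
\begin{itemize}
\item[1.] Signed representations prove every true inequality of order at most three. At each order from four on they miss some.
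\item[2.] With one radical adjoined, they prove every true inequality up to an arbitrarily small margin.
\item[3.] No enlargement of the method by mechanically checkable proofs can remove the margin, because at a fixed order the truth of these inequalities is undecidable.
\end{itemize}

The first result is a counterpart of Hilbert's theorem on nonnegative polynomials \cite{Hilbert}. The second builds on Willems' storage functions \cite{Willems}, and is close in spirit to the sharpness of auxiliary functions for time averages \cite{TGD}. The third has counterparts for graph densities \cite{HN} and for symmetric functions \cite{DS}. As in \cite{HN}, we reduce from Hilbert's tenth problem. The use of the sine function to detect integers is classical \cite{Richardson,Adler}. The difficulty in our setting is that there is only one integral, one unknown function of one variable, and no unit of length. We overcome it by storing many slowly varying signals in $\log f$, on different carrier frequencies.

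Section~\ref{sec:main} states the results and Section~\ref{sec:pre} collects the tools. The three theorems are proved in Sections~\ref{sec:T1}, \ref{sec:T2} and \ref{sec:T3}. Section~\ref{sec:FD} returns to the derivatives of entropy, and Section~\ref{sec:con} concludes.

\section{The signed representations}\label{sec:main}

\underline{Notation}: For a smooth positive function $f$ of $y$, put
\begin{equation}\notag
u:=\log f,\qquad u_k:=\frac{\d^ku}{\d y^k}.
\end{equation}
Give $u_k$ the weight $k$. A \emph{form of weight $w$} is a real polynomial in $u_1,u_2,\dots$ whose monomials all have total weight $w$. A form of weight $2n$ is said to have \emph{order} $n$. One obtains the same forms from the variables $f^{(k)}/f$ used in \cite{CG}. We write $P[u]$ when the function at which $P$ is evaluated must be shown. Define
\begin{equation}\notag
DV:=\sum_k u_{k+1}\frac{\p V}{\p u_k},\qquad \delta V:=DV+u_1V,
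\end{equation}
so that $(fV)'=f\,\delta V$. To integrate by parts is to add a term $\delta V$. We write $P\equiv P'$ if $P-P'=\delta V$ for a form $V$. Integrals without limits are over $\R$, and $C$ denotes constants that may change from line to line.

\begin{Definition}
A form $P$ of order $n$ is \emph{valid} if $\int fP\,\d y\geq0$ whenever $f$ is the density of $X+\sqrt tZ$, for any real random variable $X$ and any $t>0$. It has a \emph{signed representation} if $P\equiv\sum_iR_i^2$ for finitely many forms $R_i$ of weight $n$.
\end{Definition}

A form with a signed representation is valid. For example, \cite[Theorem 1]{CG} reads
\begin{equation}\label{eq:CG}
2\frac{\p^3}{\p t^3}h(X+\sqrt tZ)=\int f\left[\Big(u_3+2u_1u_2+\frac13u_1^3\Big)^2+\frac1{45}u_1^6\right]\d y .
\end{equation}

\begin{Theorem}\label{T1}
Let $n\geq1$. Every valid form of order $n$ has a signed representation if and only if $n\leq3$.
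\end{Theorem}

For $n\geq2$, let $z:=(u_1,\dots,u_{n-1})$ and $\lambda\cdot z:=(\lambda u_1,\lambda^2u_2,\dots,\lambda^{n-1}u_{n-1})$. Put
\begin{equation}\notag
r(z):=\Big(\sum_{k=1}^{n-1}u_k^{2(n!)/k}\Big)^{1/(2(n!))},\qquad E_n:=u_n^2+u_1^{2n}.
\end{equation}
Then $r(\lambda\cdot z)=\lambda r(z)$ for $\lambda>0$. A \emph{radical form of weight} $w>0$ is a function $r^wg(r^{-1}\cdot z)$, where $g$ is any polynomial, with the value $0$ at $z=0$. A \emph{radical representation} of $P$ is an identity
\begin{equation}\label{eq:rad}
P\equiv (au_n+R_0)^2+\sum_{i\geq1}R_i^2+\delta W,
\end{equation}
where $a\in\R$, the sum is finite, the $R_i$ are radical forms of weight $n$, and $W$ is a radical form of weight $2n-1$.

\begin{Theorem}\label{T2}
Let $P$ be a form of order $n\geq2$. Then $P$ is valid if and only if $P+\eps E_n$ has a radical representation for every $\eps>0$. Moreover, the best constant
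\begin{equation}\notag
c(P):=\sup\{c:\ P-cE_n\text{ is valid}\}
\end{equation}
is finite, and there is an algorithm that computes it to any prescribed accuracy for every $P$ with rational coefficients.
\end{Theorem}

Thus validity can be decided whenever $c(P)\neq0$. The next theorem shows that the borderline case is out of reach. Recall that a set of natural numbers is \emph{recursively enumerable} if some program lists its elements.

\begin{Theorem}\label{T3}
Let $S\subset\mathbb N$ be recursively enumerable. There are an integer $n$ and forms $P_k$ of order $n$, whose coefficients are integer polynomials in $k$, such that for every $k\in\mathbb N$,
\begin{equation}\notag
P_k\text{ is valid}\iff k\notin S .
\end{equation}
\end{Theorem}

\begin{Corollary}\label{cor}
There is an order $n_0$ with the following properties.
\begin{itemize}
\item[1.] No algorithm decides whether a form of order $n_0$ with integer coefficients is valid.
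\item[2.] No sound proof system with finite, mechanically checkable proofs establishes all the valid ones.
\item[3.] The cone of valid forms of order $n_0$ is not semialgebraic. In particular, it is not a projection of the feasible set of a semidefinite program.
\item[4.] Consider the equation $\p_tf=\p_y(fQ)$, where $Q$ is a form of weight $2n_0-1$ with integer coefficients. No algorithm decides whether its entropy production $\int fu_1Q\,\d y$, taken over a period, is nonnegative at every smooth positive periodic $f$.
\end{itemize}
\end{Corollary}

\section{Preliminaries}\label{sec:pre}

\subsection{Test functions}

Let $\F$ be the class of smooth positive integrable functions $f$ with $\int f|u_k|^p\d y<\infty$ for all $k,p\geq1$. It contains the densities of $X+\sqrt tZ$ \cite[Proposition 2]{CG}. If $f\in\F$ and $V$ is a form, then $fV$ and its derivative are integrable, so $\int f\,\delta V\d y=0$. The same holds for the function $W$ in \eqref{eq:rad}. Indeed, its partial derivatives are radical forms of positive weight, so $W$ is continuously differentiable also at $z=0$.

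\begin{Lemma}\label{lem:test}
For a form $P$ of order $n$ the following are equivalent: (a) $P$ is valid; (b) $\int fP\,\d y\geq0$ for all $f\in\F$; (c) the integral of $fP$ over a period is nonnegative for all smooth positive periodic $f$.
\end{Lemma}

The proof is a routine approximation and is given in Appendix~\ref{app:test}. Small oscillations give the linear functional
\begin{equation}\notag
L_1(P):=\lim_{\eta\to0}\frac1{\pi\eta^2}\int_0^{2\pi}e^{\eta\cos y}P[\eta\cos y]\,\d y
\end{equation}
on forms of order $n$. The limit exists because the linear term of $P$ has mean zero. This functional is nonnegative on valid forms and vanishes on the forms $\delta V$. If $R$ has weight $n$ and contains $u_n$ with coefficient $a$, then $L_1(R^2)=a^2$.

\subsection{Integration by parts}

Call a form \emph{reduced} if in each of its monomials the highest derivative occurs at least twice. If $k\geq2$ and $M$ involves only $u_1,\dots,u_{k-2}$, then
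\begin{equation}\notag
(j+1)\,u_ku_{k-1}^jM\equiv-u_{k-1}^{j+1}\,\delta M ,
\end{equation}
and the right side does not involve $u_k$. By repeating this step, as in \cite{CG}, every form of order $n$ is made equivalent to a reduced one. A reduced form of order $n$ is a multiple of $u_n^2$ plus a polynomial in $z$.

Where $u_1\neq0$ we shall use the scale-free quantities
\begin{equation}\notag
s_k:=u_k/u_1^k,\qquad s:=s_2,\qquad \p_u:=u_1^{-1}D .
\end{equation}
For any smooth function $g$ of the $s_k$, they satisfy
\begin{equation}\label{eq:s}
\p_us_k=s_{k+1}-k\,s\,s_k,\qquad
\delta\big(u_1^{2n-1}g\big)=u_1^{2n}\Big(\p_ug+\big(1+(2n-1)s\big)g\Big).
\end{equation}

\subsection{A storage function}

An inequality on the whole line gives an inequality on each interval, at the price of boundary terms. The function $U$ below is the required supply of \cite{Willems}, adapted to the weight $f$.

\begin{Lemma}\label{lem:storage}
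Let $n\geq2$. Let $\Psi(z,u_n)$ be continuous, with $\Psi(\lambda\cdot z,\lambda^nu_n)=\lambda^{2n}\Psi(z,u_n)$ for $\lambda>0$, and suppose that $\int f\Psi\,\d y\geq0$ for all $f\in\F$. Then there is a Borel function $U$ with $|U(z)|\leq Cr(z)^{2n-1}$ such that, for every smooth $u$ on a compact interval $[y_0,y_1]$,
\begin{equation}\label{eq:storage}
\int_{y_0}^{y_1}f\Psi\,\d y\geq fU(z)\Big|_{y_0}^{y_1}.
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Call a function $u$ on $\R$ or on $(-\infty,0]$ \emph{admissible} if it is $C^{n-1}$ and piecewise smooth, and if near each infinite end it is affine and tends to $-\infty$. By mollification and dominated convergence, $\int e^u\Psi\,\d y\geq0$ for every admissible $u$ on $\R$. Define
\begin{equation}\notag
U(z):=\inf\int_{-\infty}^0e^u\Psi\,\d y ,
\end{equation}
where $u$ is admissible, $u(0)=0$ and $(u_1,\dots,u_{n-1})(0)=z$.

Fix a smooth compactly supported $\chi$ that equals $1$ near $0$, and let
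\begin{equation}\notag
u^z(y):=\chi(y)\sum_{k<n}z_k\frac{y^k}{k!}-(1-\chi(y))|y| .
\end{equation}
The left half of $u^z$ is a competitor in the infimum, and its right half can be attached to any competitor. Hence
\begin{equation}\notag
-\int_0^\infty e^{u^z}\Psi[u^z]\,\d y\leq U(z)\leq\int_{-\infty}^0e^{u^z}\Psi[u^z]\,\d y,
\end{equation}
so $U$ is locally bounded. Replacing $u(y)$ by $u(\lambda y)$ gives $U(\lambda\cdot z)=\lambda^{2n-1}U(z)$, and the bound on $|U|$ follows.

If $u$ competes for $z$, then $u+u^{z'}-u^z$ competes for $z'$, and its integral is continuous in $z'$. So $U$ is upper semicontinuous, and in particular Borel. Finally, take a function on $[y_0,y_1]$ and attach to its left end a suitably shifted competitor for $z(y_0)$. The result is a shifted competitor for $z(y_1)$. Taking the infimum gives \eqref{eq:storage}.
\end{IEEEproof}

\section{Proof to Theorem~\ref{T1}}\label{sec:T1}

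\subsection{Orders one, two and three}

A form of order one is equivalent to a multiple of $u_1^2$, so there is nothing to prove.

A form $P$ of order two is equivalent to $a(u_2+u_1^2/3)^2+du_1^4$ for some $a$ and $d$. Suppose it is valid. Then $a=L_1(P)\geq0$. Following \cite{Laugesen,JM}, we test with a power. For $f=y^3$ the square vanishes and $fr^3$ is constant. So \eqref{eq:storage} on $[1,T]$ gives $81d\log T\geq-C$ for all $T$, and $d\geq0$.

For order three, put
\begin{equation}\notag
B_0:=u_1^3,\qquad B_1:=u_1u_2+\tfrac15u_1^3,\qquad B_2:=u_3-\tfrac2{25}u_1^3 .
\end{equation}
Direct differentiation gives
\begin{equation}\label{eq:B}
5B_0B_1=\delta(u_1^5),\qquad B_0B_2+3B_1^2=\delta\big(u_1^3u_2+\tfrac1{25}u_1^5\big).
\end{equation}
The reduced monomials are $u_3^2$, $u_2^3$, $u_1^2u_2^2$ and $u_1^6$, and $u_2^3\equiv-2u_1u_2u_3-u_1^2u_2^2$. Therefore every form of order three satisfies
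\begin{equation}\label{eq:normal}
P\equiv aB_2^2+2bB_1B_2+cB_1^2+dB_0^2
\end{equation}
for some real $a,b,c,d$. The next proposition lists all the valid ones.

\begin{Proposition}\label{prop:three}
The form \eqref{eq:normal} is valid if and only if
\begin{equation}\label{eq:crit}
a\geq0,\qquad d\geq0,\qquad c+6\sqrt{ad}\geq0,\qquad b^2\leq a\big(c+6\sqrt{ad}\big).
\end{equation}
In that case it has a signed representation.
\end{Proposition}

\begin{IEEEproof}
When $a>0$ and $d\geq0$, \eqref{eq:B} gives
\begin{equation}\label{eq:Rtheta}
P\equiv aR^2+\theta B_1^2,\qquad R:=B_2+\frac baB_1+\sqrt{\frac da}\,B_0,\qquad\theta:=c+6\sqrt{ad}-\frac{b^2}a .
\end{equation}
When $a=0$, \eqref{eq:crit} says that $b=0$ and $c,d\geq0$. In both cases \eqref{eq:crit} yields a signed representation.

Conversely, let $P$ be valid. Then $a=L_1(P)\geq0$. For $f=y^5$ we have $B_1=B_2=0$ and $fr^5$ is constant, so $d\geq0$ as before. The conditions \eqref{eq:crit} are closed. After adding a small multiple of $B_2^2+B_0^2$ we may thus assume $a,d>0$, and it remains to prove $\theta\geq0$. We do so by solving the equation $R=0$.

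By \eqref{eq:s}, $R=u_1^3(\p_us+q(s))$, where
\begin{equation}\notag
q(s):=2s^2-\frac2{25}+\frac ba\Big(s+\frac15\Big)+\sqrt{\frac da},\qquad q\Big(-\frac15\Big)>0 .
\end{equation}
Let $s(u)$ be the maximal solution of $\d s/\d u=-q(s)$ with $s(0)=-1/5$. It is strictly decreasing. Set $v(u):=\exp\int_0^us$ and $y(u):=\int_0^u v^{-1}$. The inverse function $u(y)$ has $u_1=v>0$ and $u_2=sv^2$. It solves $R=0$, and $B_1$ does not vanish identically along it. Also
\begin{equation}\label{eq:flux}
\frac{\d}{\d u}\log(fv^5)=1+5s .
\end{equation}
Each end of the interval of existence is of one of two types.

\emph{(i) $s$ stays bounded.} Then $u\to+\infty$ or $u\to-\infty$. For $|u|\geq1$, the quantity $1+5s$ is bounded away from zero and has the sign of $-u$. By \eqref{eq:flux}, $fv^5\to0$. Since $r\leq Cv$ near this end, $fr^5\to0$.

\emph{(ii) $|s|\to\infty$.} Then $\d(1/s)/\d u=2+O(1/|s|)$. So the end is at a finite value $u_*$, and $s=\frac1{2(u-u_*)}+O(1)$. Hence $v/|u-u_*|^{1/2}$ has a positive limit. It follows that $y$ and $u_2$ have finite limits, while $u_1\to0$. The equation $R=0$ is a regular second-order equation for $u_1$, and it is invariant under $u(y)\mapsto u(-y)$. Therefore $u$ continues smoothly past this end by even reflection.

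If both ends are of type (ii), reflection gives a periodic solution, and Lemma~\ref{lem:test} gives $\theta\geq0$. Otherwise, after at most one reflection, we have a solution on an open interval with $fr^5\to0$ at both ends. Apply Lemma~\ref{lem:storage} to $\Psi=aR^2+\theta B_1^2$ and let $[y_0,y_1]$ exhaust this interval. Then $\theta\int_{y_0}^{y_1}fB_1^2\,\d y\geq-o(1)$, and again $\theta\geq0$.
\end{IEEEproof}

\begin{Remark}
The square in \eqref{eq:CG} is $(B_2+2B_1+B_0/75)^2$. It meets the last condition of \eqref{eq:crit} with equality, and has $a,d>0$. So no positive multiple of $u_1^6$ can be subtracted from it. In other words, the constant $1/45$ of Cheng and Geng is the best possible.
\end{Remark}

\subsection{Orders four and higher}

Fix $n\geq4$, and put $m:=2n-1$ and $\xi:=1+ms$. Define polynomials in $s$ by
\begin{equation}\label{eq:pi}
\pi_1:=1,\qquad\pi_{k+1}:=k\,s\,\pi_k-\pi_k'/m .
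\end{equation}
Then $\pi_k$ has degree $k-1$, $\pi_2=s$ and $\pi_3=2s^2-1/m$. Let $\e$ denote the expectation under which $\xi$ is standard Gaussian. Choose constants $c_{kj}$ such that
\begin{align*}
\pi_k-(k-1)s\,\pi_{k-1}-\sum_{j\leq k-2}c_{kj}\pi_j&=0\qquad(3\leq k\leq n-1),\\
\pi_n-\sum_{j\leq n-1}c_{nj}\pi_j&=H,
\end{align*}
where $H$ is orthogonal under $\e$ to all polynomials of degree at most $n-2$. The first choice is possible because $\pi_{k-1}'$ has degree $k-3$. The polynomial $H$ is a nonzero multiple of a Hermite polynomial in $\xi$. Define
\begin{align*}
R_k&:=u_1^n\Big(s_k-(k-1)s\,s_{k-1}-\sum_{j\leq k-2}c_{kj}s_j\Big)\qquad(3\leq k\leq n-1),\\
R_n&:=u_1^n\Big(s_n-\sum_{j\leq n-1}c_{nj}s_j\Big).
\end{align*}
No negative power of $u_1$ remains, so these are forms of weight $n$. For $n=4$ they are
\begin{equation}\notag
R_3=u_1u_3-2u_2^2+\tfrac17u_1^4,\qquad R_4=u_4+\tfrac97u_1u_3+u_1^2u_2+\tfrac{51}{343}u_1^4 .
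\end{equation}
The following proposition finishes the proof of Theorem~\ref{T1}.

\begin{Proposition}\label{prop:four}
The form $\sum_{k=3}^nR_k^2-\eps u_1^{2n}$ has no signed representation for any $\eps>0$. It is valid for all sufficiently small $\eps>0$.
\end{Proposition}

\begin{IEEEproof}
\emph{There is no representation.} For a form $V$, let $\widehat V(s)$ be the result of substituting $\pi_k$ for each $u_k$. If $V$ has weight $w$, then \eqref{eq:pi} and the product rule give $\widehat{DV}=ws\widehat V-\widehat V'/m$. For $w=m$ this becomes
\begin{equation}\notag
\widehat{\delta V}=\xi\widehat V-\frac{\d\widehat V}{\d\xi},
\end{equation}
which has Gaussian mean zero. Hence the functional
\begin{equation}\notag
L(P):=\e\widehat P-(\e H^2)\,L_1(P)
\end{equation}
takes equal values on equivalent forms of order $n$.

Any form of weight $n$ can be written as $R=aR_n+R'$, where each monomial of $R'$ has at least two factors. Then $\widehat R=aH+\widehat{R'}$ and $\deg\widehat{R'}\leq n-2$. It follows that $L(R^2)=\e(\widehat{R'})^2\geq0$. So $L$ is nonnegative on every form with a signed representation. On the other hand, $L(R_k^2)=0$ for $3\leq k\leq n$, and $L(u_1^{2n})=1$. Thus $L$ takes the value $-\eps$ on our form.

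\emph{The form is valid.} By Lemma~\ref{lem:test}, we may take $f$ periodic and nonconstant. Let $\langle\cdot\rangle$ be the average with respect to the probability measure proportional to $fu_1^{2n}\d y$ on a period. Put
\begin{equation}\notag
\rho:=|u_1|^{-n}\Big(\sum_{k=3}^nR_k^2\Big)^{1/2},\qquad\kappa:=\langle\rho^2\rangle^{1/2}.
\end{equation}
It suffices to bound $\kappa$ from below by a positive constant that does not depend on $f$.

Let $e_k:=s_k-\pi_k(s)$, so that $e_1=e_2=0$. The definitions give
\begin{align*}
R_k/u_1^n&=e_k-(k-1)s\,e_{k-1}-\sum_jc_{kj}e_j\qquad(3\leq k\leq n-1),\\
R_n/u_1^n&=H+e_n-\sum_jc_{nj}e_j .
\end{align*}
In particular $|e_3|\leq\rho$; this is where $n\geq4$ is needed. The system is triangular. So, as long as $\xi$ stays in a fixed bounded set,
\begin{equation}\label{eq:e}
|e_k|\leq C\rho\quad(k<n),\qquad|e_n+H|\leq C\rho .
\end{equation}
From \eqref{eq:s} and \eqref{eq:pi} we also get
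\begin{equation}\label{eq:de}
\p_u\xi=me_3-1,\qquad\p_ue_{n-1}=e_n-(n-1)s\,e_{n-1}-\pi_{n-1}'(s)\,e_3 .
\end{equation}

Let $\phi$ and $\psi$ be smooth compactly supported functions of $\xi$, and let $g$ be one of $\xi$, $\phi$ and $\psi e_{n-1}$. In each case $fu_1^mg$ has bounded derivative on $\{u_1\neq0\}$, and it tends to zero at both ends of every component of this set. Integrating \eqref{eq:s} over the components gives $\langle\p_ug+\xi g\rangle=0$. By \eqref{eq:e} and \eqref{eq:de}, the three choices of $g$ yield
\begin{equation}\label{eq:three}
|\langle\xi^2-1\rangle|\leq C\kappa,\qquad|\langle\phi'-\xi\phi\rangle|\leq C\kappa,\qquad|\langle\psi H\rangle|\leq C(\kappa+\kappa^2),
\end{equation}
where $C$ depends only on $n$, $\phi$ and $\psi$.

Choose $\phi$ with $\phi=0$ and $\phi'=3$ at every root of $H$. The function $\omega:=\xi^2-1+\phi'-\xi\phi$ is at least $2$ at these roots and tends to infinity with $|\xi|$. So $\{\omega\leq1\}$ is a compact set on which $H\neq0$. Take $\psi=\chi H$, where $\chi\geq0$ is smooth, compactly supported and sufficiently large on that set. Then $\omega+\psi H\geq1$ everywhere, and \eqref{eq:three} gives $1\leq C(\kappa+\kappa^2)$.
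\end{IEEEproof}

\begin{Remark}
The method of \cite{JM} asks only for an equivalent form that is pointwise nonnegative. At order four this gains nothing. Such a form cannot contain $u_5,\dots,u_8$, which would occur linearly. Complete the square in $u_4$. The remainder is nonnegative, so it has no term $u_2u_3^2$, and one can complete the square in $u_1u_3$. What is left is a nonnegative binary quartic in $u_1^2$ and $u_2$, hence a sum of squares. So that method also misses the inequality of Proposition~\ref{prop:four} for $n=4$.
\end{Remark}

\section{Proof to Theorem~\ref{T2}}\label{sec:T2}

Write $v:=u_n$ and $\Gamma:=v^2+r^{2n}$. We need an interpolation inequality of Gagliardo--Nirenberg type, which is proved in Appendix~\ref{app:GN}.

\begin{Lemma}\label{lem:GN}
There is a constant $C_n$ such that $\int f\Gamma\,\d y\leq C_n\int fE_n\,\d y$ for all $f\in\F$.
\end{Lemma}

We now prove Theorem~\ref{T2}. The task is to make the storage function smooth without losing its homogeneity.

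\begin{IEEEproof}
If each $P+\eps E_n$ has a radical representation, then each is valid, and so is $P$. Conversely, let $P$ be valid and reduced, and fix $\eps>0$. Put $\eps':=\eps/C_n$ and
\begin{equation}\notag
\Psi:=P+\eps E_n-\eps'\Gamma=a_0v^2+B(z),
\end{equation}
where $B$ is continuous and $B(\lambda\cdot z)=\lambda^{2n}B(z)$. By Lemma~\ref{lem:GN}, Lemma~\ref{lem:storage} applies to $\Psi$ and provides a function $U$. Let $\theta>0$ be small. The constants below do not depend on $\theta$.

\emph{Step 1: a weak inequality.} Fix $v\in\R$. For polynomials $u$ with $u_n=v$, the point $z(y)$ follows the flow of the affine, divergence-free vector field $X_v(z):=(z_2,\dots,z_{n-1},v)$. Apply \eqref{eq:storage} on $[0,y]$ to these polynomials, with $u(0)=0$. Integrate against a nonnegative test function of $z(0)$, change variables along the flow, divide by $y$, and let $y\downarrow0$. We obtain
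\begin{equation}\notag
\delta U=X_v\cdot\nabla U+z_1U\leq\Psi(\cdot,v)
\end{equation}
in the sense of distributions on $\R^{n-1}$.

\emph{Step 2: smoothing.} Let $U_1:=U*\varphi$, where $\varphi$ is a fixed smooth compactly supported probability density. Since $X_v(z)=X_v(z-z')+X_0(z')$, we have
\begin{equation}\notag
\delta U_1=(\delta U)*\varphi+U*\big(X_0\cdot\nabla\varphi+z_1\varphi\big).
\end{equation}
For $r\geq1$, both $U_1$ and the last convolution are bounded by $Cr^{2n-1}$ in absolute value. By homogeneity and continuity, $B*\varphi=B+o(r^{2n})$ as $r\to\infty$. So there is $r_0\geq1$ such that
\begin{equation}\label{eq:far}
\delta U_1\leq\Psi+\theta\Gamma\quad\text{and}\quad|U_1|\leq Cr^{2n-1}\qquad\text{for }r\geq r_0\text{ and all }v.
\end{equation}

\emph{Step 3: restoring homogeneity.} The function $U_\lambda(z):=\lambda^{1-2n}U_1(\lambda\cdot z)$ satisfies the two inequalities in \eqref{eq:far} wherever $\lambda r\geq r_0$. Let $\chi$ be a smooth probability density with compact support in $(\log r_0,\infty)$ and $\int|\chi'|\leq\theta$. For $z\neq0$ put
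\begin{equation}\notag
W_0(z):=\int_0^\infty\chi\big(\log(\lambda r(z))\big)\,U_\lambda(z)\,\frac{\d\lambda}\lambda .
\end{equation}
This function is smooth, and $W_0(\lambda\cdot z)=\lambda^{2n-1}W_0(z)$. Since $|Dr|\leq C(r^2+|v|r^{2-n})$, differentiation under the integral gives
\begin{equation}\notag
\delta W_0\leq\Psi+\theta\Gamma+C\theta\,r^{2n-2}|Dr|\leq\Psi+C\theta\,\Gamma .
\end{equation}

\emph{Step 4: the squares.} Approximate $W_0$ by a polynomial $g$ in the $C^1$ norm on a neighborhood of the compact set $\{r=1\}$, and let $W:=r^{2n-1}g(r^{-1}\cdot z)$. If the approximation is close enough, homogeneity gives $|\delta W-\delta W_0|\leq\theta\Gamma$. For small $\theta$ we conclude that
\begin{equation}\notag
P+\eps E_n-\delta W\geq\tfrac12\eps'\,\Gamma .
\end{equation}
The left side is quadratic in $v$. Its leading coefficient is a constant, which must be positive. Its other two coefficients are radical forms of weights $n$ and $2n$. So it equals $(av+R_0)^2+G$, where $R_0$ and $G$ are radical forms of weights $n$ and $2n$, and $G\geq\eps'r^{2n}/2$.

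By Schm\"udgen's theorem \cite{Schmudgen}, a polynomial that is strictly positive on a compact real algebraic set agrees on that set with a sum of squares of polynomials. Apply this to $G$ on $\{r=1\}$ and extend by homogeneity. This gives \eqref{eq:rad} for $z\neq0$, and by continuity for $z=0$.

\emph{Step 5: the algorithm.} A reduced form satisfies $|P|\leq C\Gamma$, so $c(P)$ is finite by Lemma~\ref{lem:GN}. Let $P$ and $c$ be rational.

If $c<c(P)$, then $P-cE_n$ has a radical representation. For given bounds on the degrees and on the number of squares, the existence of one is a first-order sentence about real numbers, since \eqref{eq:rad} need only be checked on $\{r=1\}$. Such sentences are decidable \cite{Tarski}. A search over the bounds therefore stops, and certifies $c\leq c(P)$.

If $c>c(P)$, then $P-cE_n$ has a negative integral for some periodic $u$. By dilation and approximation, $u$ can be taken to be a $2\pi$-periodic trigonometric polynomial with rational coefficients. A search with numerical integration finds one, and certifies $c>c(P)$.

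Running these searches in parallel for all rational $c$ encloses $c(P)$ in arbitrarily short intervals.
\end{IEEEproof}

\section{Proof to Theorem~\ref{T3}}\label{sec:T3}

By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is a polynomial $p(k,x)$ with integer coefficients, where $x=(x_1,\dots,x_d)$, such that
\begin{equation}\notag
k\in S\iff p(k,x)=0\text{ for some }x\in\mathbb Z^d .
\end{equation}
We first encode this equation in an inequality for several unknown functions. We then store all of them in one density.

\subsection{A flow that detects integers}

The idea is that $\sin(x_iy)$ vanishes at all the zeros of $\sin y$ only when $x_i$ is an integer. Consider points $\zeta=(x,\alpha,\tilde\alpha,\beta,\tilde\beta)$, with $\alpha,\tilde\alpha\in\R$ and $x,\beta,\tilde\beta\in\R^d$. Let $F$ be the polynomial vector field of the system
\begin{equation}\notag
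x'=0,\qquad\alpha'=\tilde\alpha,\quad\tilde\alpha'=-\alpha,\qquad\beta_i'=x_i\tilde\beta_i,\quad\tilde\beta_i'=-x_i\beta_i,
\end{equation}
and let $\Phi_\tau$ be its flow. The flow preserves $\Lambda:=1+|x|^2$, $I_0:=\alpha^2+\tilde\alpha^2$ and $I_i:=\beta_i^2+\tilde\beta_i^2$. Put
\begin{equation}\notag
Q_k(\zeta):=\Lambda\Big(16\,p(k,x)^2+16\sum_{i=0}^d(I_i-1)^2-1\Big).
\end{equation}

\begin{Lemma}\label{lem:flow}
There is a positive integer $K$ with the following property, where $B_k(\zeta):=K(1+k^2+|\zeta|^2)^K$. For every $k\in\mathbb N\setminus S$ there is a smooth function $V(\zeta)$ with $V^2+|\nabla V|^2\leq B_k^2$ and
\begin{equation}\label{eq:flow}
F\cdot\nabla V+1\leq Q_k+|\gamma|^2\qquad\text{whenever }\gamma\in\R^d\text{ and }\beta=\alpha\gamma .
\end{equation}
\end{Lemma}

\begin{IEEEproof}
Choose a polynomial $\ell(k,x)\geq1$ that bounds $\sum_i|\p p/\p x_i|$ on the cube of side $1$ centered at $x$. Put $\mu:=200\,\ell^2\Lambda$ and
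\begin{equation}\notag
q(\zeta):=\frac{\mu^2|\beta|^2}{1+\mu^2\alpha^2},\qquad
\bar q(\zeta):=\frac1{3\pi}\int_0^{3\pi}q(\Phi_\tau\zeta)\,\d\tau,\qquad
V(\zeta):=-\int_0^{3\pi}\Big(1-\frac\tau{3\pi}\Big)q(\Phi_\tau\zeta)\,\d\tau .
\end{equation}
The denominator of $q$ is at least $1$. The map $\Phi_\tau$ preserves $|\zeta|$, and its derivative is $O(1+|\zeta|)$ for $0\leq\tau\leq3\pi$. Hence $V$ and $\nabla V$ grow at most polynomially in $(k,\zeta)$, which provides $K$.

Integration by parts in $\tau$ gives $F\cdot\nabla V=q-\bar q$. Also $q\leq|\gamma|^2$ when $\beta=\alpha\gamma$. So it suffices to show that $Q_k+\bar q\geq1$.

If $|p(k,x)|\geq1/2$, or if $|I_i-1|\geq1/2$ for some $i$, then $Q_k\geq3\Lambda$ and we are done. Suppose neither holds. Since $k\notin S$, we have $|p(k,\cdot)|\geq1$ at an integer point nearest to $x$. So some coordinate $x_i$ is at distance at least $1/(2\ell)$ from $\mathbb Z$, and then $|\sin\pi x_i|\geq1/\ell$. Along the flow $\beta_i$ is a sinusoid of frequency $x_i$. For every $\tau$ it therefore satisfies
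\begin{equation}\notag
\beta_i(\tau)^2+\beta_i(\tau+\pi)^2\geq I_i\big(1-|\cos\pi x_i|\big)\geq\frac14\sin^2\pi x_i\geq\frac1{4\ell^2}.
\end{equation}
The function $\alpha(\tau)$ has a zero $\tau_0\in[0,\pi)$. On the interval $[\tau_0,\tau_0+1/\mu]$, and on its translate by $\pi$, we have $\mu^2\alpha^2\leq I_0\leq3/2$. These two intervals alone give
\begin{equation}\notag
\bar q\geq\frac1{3\pi}\cdot\frac1\mu\cdot\frac{2\mu^2}5\cdot\frac1{4\ell^2}=\frac\mu{30\pi\ell^2}\geq2\Lambda .
\end{equation}
Since $Q_k\geq-\Lambda$, we get $Q_k+\bar q\geq\Lambda\geq1$.
\end{IEEEproof}

\subsection{A homogeneous inequality for several functions}

Let $M:=3d+3$, and let $b=(b_1,\dots,b_M)$ be a smooth function of $y$. Where $b_M\neq0$, set
\begin{equation}\notag
(x,\alpha,\tilde\alpha,\gamma,\tilde\beta):=\frac{(b_1,\dots,b_{M-1})}{b_M},\qquad
\zeta:=(x,\alpha,\tilde\alpha,\alpha\gamma,\tilde\beta),\qquad
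\sigma:=\tilde\alpha\alpha'-\alpha\tilde\alpha' .
\end{equation}
The angular speed $\sigma$ takes the place of a unit of length. For an even integer $\nu$, put $\vartheta:=3\sigma'+\nu\sigma b_M'/b_M$ and
\begin{equation}\label{eq:L}
\mathcal L_k(b,b',b''):=b_M^\nu\Big\{\sigma^4\big(Q_k(\zeta)+|\gamma|^2\big)+B_k(\zeta)^2\Big(\sigma^2|\zeta'-\sigma F(\zeta)|^2+\vartheta^2\Big)\Big\}.
\end{equation}
The expression in braces is a polynomial in $k$, $b$, $b'$, $b''$ and $1/b_M$. Its degree in $1/b_M$ is bounded independently of $\nu$. Hence for large $\nu$, $\mathcal L_k$ is a polynomial in $(k,b,b',b'')$ with integer coefficients, and it is divisible by $b_M$. It is homogeneous of degree $\nu$ in $(b,b',b'')$, and each of its monomials contains exactly four differentiations.

\begin{Lemma}\label{lem:vector}
The following hold for a sufficiently large even $\nu$ that does not depend on $k$.
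\begin{itemize}
\item[1.] If $k\in S$, there is a smooth $2\pi$-periodic $b$ with $\mathcal L_k\leq-1$ everywhere.
\item[2.] If $k\in\mathbb N\setminus S$, then $\int\mathcal L_k\,\d y\geq0$ for all smooth $b$ with $b,b',b''\in L^\nu(\R)$.
\end{itemize}
\end{Lemma}

\begin{IEEEproof}
Suppose that $p(k,x)=0$ with $x\in\mathbb Z^d$. Take this constant $x$, and
\begin{equation}\notag
b_M=1,\qquad\alpha=\sin y,\qquad\tilde\alpha=\cos y,\qquad\gamma_i=\frac{\sin x_iy}{\sin y},\qquad\tilde\beta_i=\cos x_iy .
\end{equation}
Each $\gamma_i$ is a trigonometric polynomial with $|\gamma_i|\leq|x_i|$. We have $\sigma=1$, $\vartheta=0$, $\zeta'=F(\zeta)$ and $Q_k=-1-|x|^2$. So $\mathcal L_k\leq-1$.

Now let $k\notin S$, and take $V$ from Lemma~\ref{lem:flow}. Define $G:=b_M^\nu\sigma^3V(\zeta)$ where $b_M\neq0$, and $G:=0$ elsewhere. Where $b_M\neq0$,
\begin{align*}
G'&=b_M^\nu\Big\{\sigma^4F\cdot\nabla V+\sigma^2\Big(\nabla V\cdot\sigma(\zeta'-\sigma F)+V\vartheta\Big)\Big\}\\
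&\leq b_M^\nu\Big\{\sigma^4(F\cdot\nabla V+1)+B_k^2\Big(\sigma^2|\zeta'-\sigma F|^2+\vartheta^2\Big)\Big\}\\
&\leq\mathcal L_k .
\end{align*}
The first inequality uses the Cauchy--Schwarz inequality and that of arithmetic and geometric means. The second is \eqref{eq:flow}.

Write $\|b\|:=|b|+|b'|+|b''|$. The degree of $B_k$ does not depend on $k$. So for one sufficiently large $\nu$, and with constants depending on $k$,
\begin{equation}\notag
|G|\leq C\,b_M^2\|b\|^{\nu-2},\qquad|G'|\leq C|b_M|\,\|b\|^{\nu-1}.
\end{equation}
Thus $G$ is $C^1$ on $\R$, and $G'=0=\mathcal L_k$ at the zeros of $b_M$. Both $G$ and $G'$ are integrable. Therefore $\int\mathcal L_k\,\d y\geq\int G'\,\d y=0$.
\end{IEEEproof}

\subsection{Many functions in one density}

A form cannot recognize a given frequency, because it is homogeneous under dilations. It can, however, recognize given ratios of frequencies. This is enough to recover a modulated signal.

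\begin{Lemma}\label{lem:mux}
For every $M$ there are forms $A_1,\dots,A_M$ with rational coefficients, of a common even weight $w$ and homogeneous of degree three, with the following property. For every smooth $2\pi$-periodic $b:\R\to\R^M$ there are smooth real periodic functions $g_\eps$, for $1/\eps\in\mathbb N$, such that
\begin{equation}\label{eq:mux}
\frac{\d^l}{\d y^l}A_j[g_\eps](y)=\eps^l\Big(b_j^{(l)}(\eps y)+O(\eps)\Big),\qquad l=0,1,2,
\end{equation}
uniformly in $y$ as $\eps\to0$.
\end{Lemma}

\begin{IEEEproof}
Take a prime $N>2M$. Let $\Omega:=\{\pm1,\dots,\pm N\}$ and
\begin{equation}\notag
\omega^j:=(j,\,N-j,\,-N)\in\Omega^3,\qquad1\leq j\leq M .
\end{equation}
The entries of $\omega^j$ have greatest common divisor $1$, and one of them has modulus $N$. So the only multiples of $\omega^j$ in $\Omega^3$ are $\pm\omega^j$. For each other $\omega\in\Omega^3$, choose a linear function on $\R^3$, with integer coefficients, that vanishes at $\omega$ but not at $\omega^j$.

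Let $a_j(\xi_1,\xi_2,\xi_3)$ be the product of the cubes of these linear functions, of $\xi_1\xi_2\xi_3$, of a power of $\xi_3$, and of a rational constant. Choose the powers and the constants so that all the $a_j$ have the same degree $w$, divisible by $4$, and $a_j(\omega^j)=1/2$. Define
\begin{equation}\notag
A_j[u](y):=a_j(\p_{y_1},\p_{y_2},\p_{y_3})\,u(y_1)u(y_2)u(y_3)\Big|_{y_1=y_2=y_3=y}.
\end{equation}
Each of the three factors is differentiated at least once. So $A_j$ is a cubic form of weight $w$.

Put $c_{\pm j}:=b_j$ for $1\leq j\leq M$, and $c_{\pm j}:=1$ for $M<j\leq N$. Let
\begin{equation}\notag
g_\eps(y):=\sum_{j\in\Omega}c_j(\eps y)\,e^{\mathrm ijy}.
\end{equation}
This function is real and has period $2\pi/\eps$. We have
\begin{equation}\notag
A_j[g_\eps](y)=\sum_{\omega\in\Omega^3}e^{\mathrm i(\omega_1+\omega_2+\omega_3)y}\;a_j(\mathrm i\omega+\eps\nabla_\tau)\,c_{\omega_1}(\tau_1)c_{\omega_2}(\tau_2)c_{\omega_3}(\tau_3)\Big|_{\tau_1=\tau_2=\tau_3=\eps y}.
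\end{equation}
If $\omega\neq\pm\omega^j$, the operator $a_j(\mathrm i\omega+\eps\nabla_\tau)$ has a factor $\eps^3$. Such a term and its first two derivatives are $O(\eps^3)$.

For $\omega=\pm\omega^j$ the exponential equals $1$. These two terms add up to a polynomial in $\eps$ whose coefficients are smooth periodic functions of $\eps y$. Since $a_j(\pm\mathrm i\omega^j)=1/2$, its constant coefficient is $c_jc_{N-j}c_N=b_j$. This proves \eqref{eq:mux}.
\end{IEEEproof}

\subsection{The reduction}

We can now prove Theorem~\ref{T3}.

\begin{IEEEproof}
Let $A:=(A_1,\dots,A_M)$ and $T:=D+u_1/\nu$, and define
\begin{equation}\notag
P_k:=\mathcal L_k(A,TA,T^2A).
\end{equation}
By the two homogeneities of $\mathcal L_k$, this is a form of the even weight $\nu w+4$, which does not depend on $k$. Its coefficients are rational polynomials in $k$. A fixed positive factor makes them integer polynomials.

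Let $k\notin S$ and $f\in\F$, and put $b:=f^{1/\nu}A[u]$. Then $b'=f^{1/\nu}TA$ and $b''=f^{1/\nu}T^2A$. These three functions lie in $L^\nu(\R)$, and $fP_k=\mathcal L_k(b,b',b'')$. By Lemma~\ref{lem:vector}, $P_k$ is valid.

Let $k\in S$. Take the periodic $b$ of Lemma~\ref{lem:vector} and the functions $g_\eps$ of Lemma~\ref{lem:mux}. By \eqref{eq:mux},
\begin{equation}\notag
\mathcal L_k\big(A[g_\eps],A[g_\eps]',A[g_\eps]''\big)\leq\eps^4\big(-1+O(\eps)\big).
\end{equation}
Fix $\eps$ so that the right side is at most $-\eps^4/2$. Now take $u=\eta g_\eps$ and let $\eta\downarrow0$. Then $T^lA[u]=\eta^3\big(A[g_\eps]^{(l)}+O(\eta)\big)$ for $l\leq2$. Hence
\begin{equation}\notag
P_k[u]\leq\eta^{3\nu}\big(-\eps^4/2+O(\eta)\big)
\end{equation}
uniformly in $y$. For small $\eta$ this is negative everywhere. By Lemma~\ref{lem:test}, $P_k$ is not valid.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
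Let $S$ be the halting set, whose complement is not recursively enumerable, and let $n_0$ be the order given by Theorem~\ref{T3}. An algorithm as in item 1, or a proof system as in item 2, would list that complement.

If the cone were semialgebraic, the real numbers $k$ for which $P_k$ is valid would form a finite union of points and intervals. Then $S$ would be finite or cofinite. This proves item 3.

For item 4, note that $u_jV\equiv-u_{j-1}\delta V$ for $j\geq2$. Repeating this rule in each monomial, we compute a form $Q$ with integer coefficients and $P_k\equiv u_1Q$. The claim now follows from Theorem~\ref{T3} and Lemma~\ref{lem:test}.
\end{IEEEproof}

\section{Further Discussion}\label{sec:FD}

The forms in Proposition~\ref{prop:four} and Theorem~\ref{T3} were built for the purpose, and we make no claim of undecidability for inequalities among the derivatives of entropy alone. Those have a simpler structure, which follows quickly from the computer-assisted result of Gu and Sellke \cite[Proposition 1]{GS}: there are a finitely supported $X$ and a time at which $\frac{\p^5}{\p t^5}h(X+\sqrt tZ)<0$.

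Let $H_j$ be a form of order $j$ with $\frac{\p^j}{\p t^j}h(X+\sqrt tZ)=\int fH_j\,\d y$. Let $\mathcal K_n\subset\R^n$ be the closure of the set of vectors $\big(\int fH_j\,\d y\big)_{j\leq n}$, taken over all $X$ and $t>0$.

\begin{Proposition}
The set $\mathcal K_n$ is convex, and $\mathcal K_n=\mathcal K_4\times\R^{n-4}$ for $n\geq5$.
\end{Proposition}

\begin{IEEEproof}
By Appendix~\ref{app:test}, we may let $f$ range over all probability densities in $\F$. For two such densities, put $f_T:=(1-\theta)f+\theta g(\cdot-T)$, where $0<\theta<1$. As $T\to\infty$, we have $H_j[\log f_T]\to H_j[\log f]$ pointwise. By \eqref{eq:mix}, these functions are bounded in $L^2(f\,\d y)$, so their integrals against $f$ converge. The same holds for $g$ after a translation. So the vector of $f_T$ tends to the corresponding convex combination, and $\mathcal K_n$ is convex.

Suppose that the $n$-th derivative always had the sign $(-1)^{n-1}$, for some $n\geq5$. All derivatives tend to $0$ as $t\to\infty$, by \eqref{eq:mix} applied to translates of a Gaussian. Repeated integration from infinity would then make the fifth derivative nonnegative, contrary to \cite{GS}. A Gaussian input does give the sign $(-1)^{n-1}$. So $\int gH_n\,\d y$ takes both signs.

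Now mix $f$ with $\lambda g(\lambda y)$, using the weight $\theta=c\lambda^{-2n}$ with $c>0$, and let $\lambda\to\infty$. In the limit the first $n-1$ coordinates are those of $f$, while the last one is shifted by $c\int gH_n\,\d y$. Hence $\mathcal K_n=\mathcal K_{n-1}\times\R$.
\end{IEEEproof}

Thus a closed condition on the first $n$ derivatives that does not involve $t$, and that holds for all $X$ and $t$, restricts only the first four. In this sense \cite{CG} reached the last order at which there is anything to prove. By Theorem~\ref{T1}, it is also the first order at which signed representations can fail.

\section{Conclusion}\label{sec:con}

For homogeneous Fisher-type inequalities on the line, a signed representation exists whenever the inequality is true, provided the order is at most three. From order four on, the absence of one is inconclusive. Adjoining one radical recovers every true inequality up to an arbitrarily small margin. At a sufficiently high fixed order, the borderline inequalities encode the halting problem.

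The order $n_0$ produced by our construction is very large, and we have not tried to reduce it. Proposition~\ref{prop:three} decides validity at order three. We do not know whether validity is decidable at order four.

\appendix

\subsection{Proof to Lemma~\ref{lem:test}}\label{app:test}

\begin{IEEEproof}
For $p\geq1$, the function $(a,b)\mapsto|b|^p/a^{p-1}$ is convex and homogeneous of degree one on $\{a>0\}$. So a positive mixture $g=\int g_\tau\,\d\mu(\tau)$ satisfies, pointwise,
\begin{equation}\label{eq:mix}
\frac{|g^{(k)}|^p}{g^{p-1}}\leq\int\frac{|g_\tau^{(k)}|^p}{g_\tau^{p-1}}\,\d\mu(\tau).
\end{equation}
Every form is a polynomial in the ratios $g^{(k)}/g$. Hence \eqref{eq:mix} and H\"older's inequality bound $\int gP[\log g]^2\d y$ in terms of the components. Note also that all derivatives of a function $f\in\F$ are integrable. They are therefore bounded, and $\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|f^{(k)}|<\infty$.

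Clearly (b) implies (a). Assume (a). Let $f\in\F$ be a probability density, and let $f_t$ be its convolution with the Gaussian of variance $t$. As $t\downarrow0$, $f_t\to f$ in $L^1$, and pointwise with all derivatives. By \eqref{eq:mix}, $\int f_tP[\log f_t]^2\d y$ stays bounded. Truncating $P$ at a large level then shows that $\int f_tP[\log f_t]\,\d y\to\int fP[\log f]\,\d y$. This gives (b).

Assume (b), and let $f$ be periodic. The function $f_T(y):=f(y)/\cosh(y/T)$ is in $\F$. Each derivative of $\log f_T$ differs from that of $\log f$ by $O(1/T)$, uniformly in $y$. So $T^{-1}\int f_TP[\log f_T]\,\d y$ tends to $\pi$ times the mean of $fP[\log f]$. This gives (c).

Assume (c), and let $f\in\F$. The function $f_T(y):=\sum_{j\in\mathbb Z}f(y+jT)$ is smooth, positive and periodic, so
\begin{equation}\notag
0\leq\int_0^Tf_TP[\log f_T]\,\d y=\int fP[\log f_T]\,\d y .
\end{equation}
As $T\to\infty$, $P[\log f_T]\to P[\log f]$ pointwise. By \eqref{eq:mix}, integrated over a period, these functions are bounded in $L^2(f\,\d y)$. So the integrals converge, which gives (b).
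\end{IEEEproof}

\subsection{Proof to Lemma~\ref{lem:GN}}\label{app:GN}

\begin{IEEEproof}
Let $a_k:=\int f|u_k|^{2n/k}\d y$ for $1\leq k\leq n$, and let $a>0$ be the largest of these numbers. For $2\leq k\leq n-1$ put $p:=2n/k$, so that $2<p\leq n$. The derivative of $fu_{k-1}u_k|u_k|^{p-2}$ has integral zero. Hence
\begin{equation}\notag
a_k=-\int fu_{k-1}|u_k|^{p-2}\big((p-1)u_{k+1}+u_1u_k\big)\,\d y .
\end{equation}
Both terms on the right have total weight $2n$. So H\"older's inequality gives
\begin{equation}\notag
a_k/a\leq n\,(a_{k-1}/a)^{(k-1)/(2n)} .
\end{equation}
If $a=a_k$ for some $k<n$, iteration shows that $a_1/a$ is at least a positive constant depending only on $n$. In all cases, therefore, $a\leq C(a_1+a_n)=C\int fE_n\,\d y$. Since $\int f\Gamma\,\d y\leq Ca$, the lemma follows.
\end{IEEEproof}

\end{document}
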